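# The Size of a Parallel Detection Network with Independent Byzantines to Within $O(1/\alpha)$ Sensors, and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sensors a distributed detection network needs when each sensor is independently Byzantine with probability $\alpha\in(0,1/2)$. The observations are conditionally i.i.d., each sensor sends one bit, and the fusion center knows $\alpha$ and the flipping probabilities. The target is either a pair of error probabilities below $1/2$, or a Bayes error of at most half the smaller prior. We give a single-letter formula for the size of the smallest parallel network that meets the target. Its additive error is $O(1/\alpha)$, with an absolute constant, for every observation model, prior and target. A common threshold and a $K$-out-of-$N$ rule attain this size to the same accuracy. Feedback can save only $O(\sqrt{N/\alpha}+1/\alpha)$ of $N$ sensors. The best previous model-free bounds were accurate to a factor of four. For small $\alpha$ and large $N\ge1/\alpha$, both of our orders are optimal. Analogous bounds hold for locally private testing.

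## I. Introduction

In a distributed detection network, sensors compress their observations to one bit each, and a fusion center (FC) chooses between two hypotheses. Kailkhura, Han, Brahma and Varshney [1] studied this system when a fraction $\alpha$ of the sensors are Byzantine and falsify their bits. They showed that the FC can be blinded once $\alpha\ge1/2$, and they found optimal attacks on networks of finite size. They also showed that conclusions drawn from error exponents can fail in such networks.

Their analysis leaves two design questions open. The first is how many sensors are needed to overcome an attack with $\alpha<1/2$. The second concerns their assumption that all sensors share a threshold, which is justified only by an error exponent. Exponents answer neither question. As $\alpha$ approaches $1/2$, the network must grow while the error probability stays fixed, and the exponent misjudges its size by a constant factor.

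We answer both questions. The proofs use a side effect of the attack: each value of a report has probability at least $\alpha$ under both hypotheses, so no report can be both rare and decisive.

### A. Related Work

Error exponents under Byzantine attacks were obtained in [2], [3]. Tsitsiklis [4] proved that identical local rules achieve the optimal exponent. Chen and Papamarcou [5] showed that, for a fixed model, they lose at most a constant factor in Bayes error. For finite networks, identical thresholds were studied in [6], [7], and the worst-case loss in error probability in [8]. Feedback does not improve the exponent [9], [10]. None of these results gives the network size uniformly over models.

The closest work is on sample complexity. Pensia, Jog and Loh [11] determined it up to constant factors. Kazemi, Pensia and Jog [12] gave upper and lower bounds within a factor of four, for a Bayes error of at most $1/16$ of the smaller prior. They also proved that if $N$ sensors suffice with feedback, then $4N+1$ identical sensors suffice. Their theorem covers every convex set of channels. Ours needs noise in the reports, and Section VI shows that additive bounds like ours fail without it.

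Our formula uses the tradeoff curve of Hoeffding and Blahut [13], [14]. Refined approximations for a fixed pair of distributions appear in [15], [16]. Approximating a tail probability by a Gaussian tail at the signed root of a divergence is classical [17], [18]. We use the change of variable of Lugannani and Rice [17] and an estimate in the style of Esseen [19]. The new point is an error bound that is uniform in the distributions, lattice or not, and small enough to be paid for by a bounded number of sensors.

### B. Main Contributions

Let $Q$ be the standard Gaussian tail function. For a false alarm probability $a$ and a miss probability $b$ in $(0,1/2)$, put
$$A=\tfrac12Q^{-1}(a)^2,\qquad B=\tfrac12Q^{-1}(b)^2 .$$
Let $\pi_0,\pi_1$ be the laws of a local decision under the two hypotheses, after it has been flipped with probability $\alpha$. Define
$$\Gamma(s)=\sup_{\text{local rules}}\Big(-\ln\sum_u\pi_0(u)^{1-s}\pi_1(u)^s\Big),\qquad
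n^*(a,b)=\inf_{0<s<1}\frac{(1-s)A+sB}{\Gamma(s)}. \tag{1}$$
For independent Byzantines whose strategy is known to the FC, we prove the following.

- The smallest parallel network has $n^*+O(1/\alpha)$ sensors, whether or not the sensors must share a threshold (Theorem 2).
- A network with feedback and $N$ sensors must have $\sqrt N\ge\sqrt{n^*}-O(1/\sqrt\alpha)$ (Theorem 3).
- For small $\alpha$ and large $N$, there are models in which different thresholds save order $\min\{N,1/\alpha\}$ sensors, and models in which feedback saves order $\min\{N,\sqrt{N/\alpha}\}$ (Theorem 4).

Section II describes the model. Section III analyzes tests based on independent reports. Sections IV and V treat networks without and with feedback. Section VI shows that the bounds are sharp, and Section VII concludes.

## II. Detection Networks with Byzantines

The hypotheses $H_0,H_1$ have positive priors $P_0,P_1$. Under $H_j$, the $N$ sensors receive i.i.d. observations with law $\mu_j$ on an arbitrary space, where $\mu_0\ne\mu_1$. We write $\Phi=1-Q$ and $\varphi=\Phi'$. The constants $c,C,c_i,C_i$, and those hidden in $O(\cdot)$, are positive and absolute.

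### A. The Nodes and the Attacker

Each sensor applies a *local rule*, possibly randomized, to obtain a bit. A *threshold rule* outputs 1 exactly when the likelihood ratio is $>\lambda$, or exactly when it is $\ge\lambda$, for some $\lambda\in[0,\infty]$.

Each sensor is Byzantine with probability $\alpha<1/2$, independently of everything else. A Byzantine changes 0 to 1 with probability $P_{1,0}$ and 1 to 0 with probability $P_{0,1}$. These probabilities may depend on the sensor and on any feedback that it receives. As in [1, Sec. VI], the FC knows $\alpha$ and the attack, but not which sensors are Byzantine.

### B. Architectures and Targets

We compare three architectures. In each, the fusion rule is arbitrary and may be randomized.

1. *Identical:* all sensors use the same threshold rule.
2. *Parallel:* the sensors use arbitrary local rules, randomized independently.
3. *Feedback:* the sensors report once each, in turn. Each local rule may depend on all earlier reports and on randomness shared with the FC.

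Let $N_{\rm id}(a,b)\ge N_{\rm par}(a,b)\ge N_{\rm fb}(a,b)$ be the least sizes at which, for every attack, some design has false alarm probability at most $a$ and miss probability at most $b$.

Define $N_{\rm id}(\delta),N_{\rm par}(\delta),N_{\rm fb}(\delta)$ in the same way for a Bayes error of at most $\delta$, and let
$$n^*(\delta)=\inf\{n^*(a,b):a,b>0,\ P_0a+P_1b\le\delta\}.$$
An *admissible target* is either a pair $a,b\in(0,1/2)$ or a number $0<\delta\le\frac12\min\{P_0,P_1\}$.

The first lemma extends the optimality of always flipping, proved in [1] for identical thresholds.

**Lemma 1.** *In each architecture, the attack $P_{1,0}=P_{0,1}=1$ requires the most sensors.*

*Proof.* Under any attack, a bit crosses a binary channel with known crossover probabilities $e_0,e_1\le\alpha$. Put $\lambda=(1-2\alpha)/(1-e_0-e_1)\in(0,1]$. Let the FC replace a received 0 by a Bernoulli$(\alpha-e_0\lambda)$ bit, and a received 1 by a Bernoulli$(1-\alpha+e_1\lambda)$ bit. The combined channel is binary symmetric with crossover probability $\alpha$. The FC can therefore run any design intended for the attack $(1,1)$. ∎

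We fix this attack from now on. Let $\mathcal E$ be the set of pairs $(\pi_0,\pi_1)$ of report laws that local rules produce. The function maximized in (1) is convex in the pair. Extreme points come from threshold rules and their complements [20], so threshold rules suffice in (1).

Write $H^2(\pi,\pi')=\sum_u(\sqrt{\pi(u)}-\sqrt{\pi'(u)})^2$. This is at most the divergence $D(\pi\|\pi')$. If $\pi,\pi'\ge\alpha$ pointwise, then
$$\Big|\ln\frac{\pi(u)}{\pi'(u)}\Big|\le\frac{2H(\pi,\pi')}{\sqrt\alpha}. \tag{2}$$

It suffices to prove our bounds for targets $(a,b)$. Indeed, the laws of the reports are mutually absolutely continuous when $\alpha>0$, so a design with one error probability equal to 0 has the other equal to 1. A design that meets an admissible $\delta$ thus has both error probabilities in $(0,1/2)$. The Bayesian statements follow by minimizing over $(a,b)$.

## III. Error Probabilities of a Finite Network

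In this section, $\Lambda$ is the log-likelihood ratio of finitely many independent observations, not necessarily identically distributed. The log-likelihood ratio of each observation takes values in an interval of length at most $J$. We also allow one additional observation that is Gaussian with the same variance under both hypotheses.

Let $\Psi(s)=\ln\mathbb E_0e^{s\Lambda}$ and $d\mathbb P_s=e^{s\Lambda-\Psi(s)}d\mathbb P_0$. Put $V(s)=\Psi''(s)$. Third cumulants add over the observations, so $|\Psi'''|\le J\Psi''$. Hence
$$V(t)\le e^{J|t-s|}V(s). \tag{3}$$
For real $s,\theta$, define
$$D_\theta(s)=\Psi(\theta)-\Psi(s)-(\theta-s)\Psi'(s),\qquad r_s(\theta)=\operatorname{sgn}(\theta-s)\sqrt{2D_\theta(s)}.$$
Then $D_\theta(s)=D(\mathbb P_s\|\mathbb P_\theta)$ and $D_\theta'(s)=(s-\theta)V(s)$. By convexity of $\Psi$,
$$(1-s)D_0(t)+sD_1(t)\ge-\Psi(s),\quad\text{with equality at }t=s. \tag{4}$$

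Call $Y$ *$J$-regular* if it is a sum of independent centered variables, each with range at most $J$, apart from at most one Gaussian summand. Under $\mathbb P_s$, the variable $Y=\Lambda-\Psi'(s)$ is $J$-regular, and
$$\frac{d\mathbb P_\theta}{d\mathbb P_s}=e^{(\theta-s)Y-D_\theta(s)}. \tag{5}$$

**Lemma 2.** *There is $c_0\in(0,1)$ with the following properties. Let $Y$ be $J$-regular with variance $V>0$. Put $M(z)=\mathbb Ee^{zY}$ and $r(u)=\operatorname{sgn}(u)\sqrt{2\ln M(u)}$.*

*(a) We have $|M(it)|\le e^{-Vt^2/4}$ for $|t|\le c_0/J$, and*
$$\int_{|t|>c_0/J}|M(it)|\,t^{-2}dt=O(J^2/\sqrt V).$$

*(b) Let $\tau=1\{Y>0\}+\gamma1\{Y=0\}$ with $\gamma\in[0,1]$, and let $G(u)=\mathbb E[\tau e^{uY}]-M(u)\Phi(r(u))$. For real $|u|\le c_0/J$,*
$$G(u)=O(J/\sqrt V),\qquad G'(u)=O(J^2/\sqrt V).$$

*(c) For all $u\le0$, we have $\mathbb E[e^{uY};Y\ge40J]\le M(u)\Phi(r(u))$. If $V\ge400J^2$, then also $\mathbb E[e^{uY};Y>-40J]\ge M(u)\Phi(r(u))$.*

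The proof is in Appendix A. The bound on $G'$ is the important one. It says that the approximation errs by nearly the same amount under both hypotheses. To first order, the error therefore moves a test along the operating characteristic and not away from it.

**Lemma 3.** *There are constants $C_1,C_2$ with the following properties. For $s\in(0,1)$, let $Q(\beta)$ be the least miss probability among tests with false alarm probability at most $Q(\sqrt{2D_0(s)})$.*

*(a) If $D_1(s)>C_2J^2$, then $\beta\ge\sqrt{2(D_1(s)-C_2J^2)}$.*

*(b) If $V(t)\ge C_1J^2$ for all real $t$, then $\beta\le\sqrt{2(D_1(s)+C_2J^2)}$.*

*Proof.* We choose a small $c_1\le c_0/2$, then a large $C_1\ge400$, and then a large $C_2\ge C_1$.

**Case 1: $J\le c_1/100$.** Put $V=V(0)$ and $I=[-c_1/J,c_1/J]$. By (3), $V/2\le V(t)\le2V$ on $I$. In particular $D_1(s)\le V$, so the hypothesis of either part gives $V\ge C_1J^2$. We prove that
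$$\beta=r_s(1)+O(J^2/\sqrt V). \tag{6}$$
Both parts follow from (6), since $r_s(1)=\sqrt{2D_1(s)}\le\sqrt{2V}$ and $J^4/V\le J^2$.

Let $t\in I$, and let $\tau$ be any likelihood ratio test with threshold $\Psi'(t)$ on $\Lambda$. For $\theta\in\{0,1\}$, write
$$\mathbb E_\theta\tau=\Phi(r_t(\theta)+d_\theta).$$
Apply Lemma 2(b) under $\mathbb P_t$. By (5),
$$\int_0^{d_\theta}e^{-r_t(\theta)y-y^2/2}\,dy=\sqrt{2\pi}\,G(\theta-t). \tag{7}$$
The right side has modulus at most $\bar d/2$, where $\bar d=CJ/\sqrt V$ and $C$ does not depend on $c_1,C_1$. Also $|r_t(\theta)|\le3c_1\sqrt V/J$. For small $c_1$ and large $C_1$, the integrand therefore lies in $[1/2,2]$ whenever $|y|\le\bar d$. It follows that $|d_\theta|\le\bar d$.

Put $\ell(t)=r_t(1)-r_t(0)$. Taylor's formula gives
$$\partial_\theta r_t(\theta)=\frac{\int_0^1V(t+x(\theta-t))\,dx}{\big(2\int_0^1(1-x)V(t+x(\theta-t))\,dx\big)^{1/2}} .$$
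Integrating over $\theta\in[0,1]$ and using (3), we obtain
$$0<\ell(t)\le3\sqrt V,\qquad |\ln\ell(t)-\ln\ell(s)|\le\tfrac32J|t-s|. \tag{8}$$
Now subtract the two instances of (7). The integrands differ by $O(\ell(t)|y|)$, so
$$|d_1-d_0|=O\big(|G(1-t)-G(-t)|+\ell(t)\bar d^{\,2}\big)=O(J^2/\sqrt V). \tag{9}$$

At the two ends of $I$,
$$|r_t(0)|\ge(c_1/J)\sqrt{V/2}>\sqrt{2V}+\bar d\ge|r_s(0)|+\bar d,$$
provided $C_1$ is large. The false alarm probabilities at these ends thus lie on opposite sides of $\Phi(r_s(0))=Q(\sqrt{2D_0(s)})$. So the Neyman–Pearson test at this level has threshold $\Psi'(t)$ for some $t\in I$.

For this test, $r_t(0)+d_0=r_s(0)$. On $I$ we have $-\partial_tr_t(0)\ge\sqrt V/3$, so $|t-s|=O(J/V)$. Then (8) gives $\ell(t)=\ell(s)+O(J^2/\sqrt V)$. By (9),
$$\beta=r_t(1)+d_1=r_s(0)+\ell(t)+(d_1-d_0)=r_s(1)+O(J^2/\sqrt V).$$
This proves (6).

**Case 2: $J>c_1/100$.** We use Lemma 2(c) and (5), applied to $Y$ for false alarms and to $-Y$ for misses. Take $C_2$ large enough that $C_2J^2\ge80J+16$.

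For (a), note that $D_1(s)-D_1(t)\le\Psi'(t)-\Psi'(s)$ for $s\le t\le1$. Since $D_1(1)=0$, some $t\in(s,1)$ has $\Psi'(t)=\Psi'(s)+80J$. The test $1\{\Lambda\ge\Psi'(s)+40J\}$ has error probabilities at most $Q(\sqrt{2D_0(s)})$ and $Q(\sqrt{2D_1(t)})$. Moreover $D_1(t)\ge D_1(s)-80J$.

For (b), choose $t<s$ with $\Psi'(t)=\Psi'(s)-80J$. The lower bound on the variance shows that $t$ exists and that $s-t\le1/(5J)$. Hence
$$D_1(t)\le D_1(s)+80J(1-t)\le D_1(s)+80J+16.$$
The test $1\{\Lambda>\Psi'(s)-40J\}$ has error probabilities at least $Q(\sqrt{2D_0(s)})$ and $Q(\sqrt{2D_1(t)})$. The Neyman–Pearson lemma gives $\beta\le\sqrt{2D_1(t)}$. ∎

**Theorem 1.** *There is a constant $C_3$ with the following properties. Consider finitely many independent observations whose log-likelihood ratios each have range at most $J>0$. Let $a,b\in(0,1/2)$.*

*(a) Suppose that, for some $s\in(0,1)$,*
$$-\Psi(s)\ge(1-s)A+sB+C_3J^2s(1-s).$$
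*Then some likelihood ratio test has error probabilities at most $a$ and $b$.*

*(b) Suppose that some test has error probabilities at most $a$ and $b$. Then, for some $s\in(0,1)$,*
$$-\Psi(s)\ge(1-s)A+sB-C_3J^2s(1-s).$$

*Proof.* Take $C_3=4C_2+C_1$.

(a) Exchanging the hypotheses if necessary, assume $s\le1/2$. By (4) at $t=1$, we have $D_0(1)>A$. So $D_0(t)=A$ for some $t\in(0,1)$. At this $t$, (4) gives $D_1(t)\ge B+C_2J^2$. Apply Lemma 3(a) at $t$.

(b) Add an independent Gaussian observation whose log-likelihood ratio has variance $C_1J^2$. The test can ignore it. It increases $-\Psi(s)$ by $C_1J^2s(1-s)/2$, and it makes Lemma 3(b) applicable. We work in the enlarged experiment.

If $A\le D_0(1/2)$, choose $s\in(0,1/2]$ with $D_0(s)=A$. Lemma 3(b) gives $B\le D_1(s)+C_2J^2$. By (4),
$$-\Psi(s)\ge(1-s)A+sB-C_2J^2s,$$
which suffices. The case $B\le D_1(1/2)$ is symmetric.

Otherwise $A>D_0(1/2)$ and $B>D_1(1/2)$. Lemma 3(b), applied with the hypotheses in both orders, gives $B\le D_1(1/2)+C_2J^2$ and $A\le D_0(1/2)+C_2J^2$. Use (4) with $s=t=1/2$. ∎

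## IV. Optimal Network Size without Feedback

We now express the error term of Theorem 1 as a number of sensors.

**Theorem 2.** *There is an absolute constant $C$ such that, for every observation model, every $\alpha\in(0,1/2)$ and every admissible target,*
$$n^*-\frac C\alpha\ \le\ N_{\rm par}\ \le\ N_{\rm id}\ \le\ n^*+\frac C\alpha .$$

*Proof.* Let $J$ be the supremum over $\mathcal E$ of the range of $\ln(\pi_1/\pi_0)$. Let $h$ be the supremum of $H(\pi_0,\pi_1)$, and put $\kappa=J^2/h^2$. By (2), $\kappa\le16/\alpha$.

For one pair, let $\psi(s)=\ln\sum_u\pi_0(u)^{1-s}\pi_1(u)^s$. The function $-\psi$ is concave and vanishes at 0 and 1. At $s=1/2$ it equals $-\ln(1-H^2/2)\ge H^2/2$. Therefore
$$\Gamma(s)\ge s(1-s)h^2,\qquad\text{that is,}\qquad J^2s(1-s)\le\kappa\,\Gamma(s). \tag{10}$$

Suppose that a parallel network of size $N$ meets the target. Theorem 1(b) and (10) give an $s$ with
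$$N\Gamma(s)\ge-\Psi(s)\ge(n^*-C_3\kappa)\Gamma(s).$$
Hence $N\ge n^*-C_3\kappa$.

Conversely, let $N>n^*+C_3\kappa$. By (1) and (10), some $s$ satisfies
$$N\Gamma(s)>(1-s)A+sB+C_3J^2s(1-s).$$
Some threshold rule then satisfies the same inequality with $-\psi(s)$ in place of $\Gamma(s)$. Give this rule to all $N$ sensors and apply Theorem 1(a). ∎

For identical sensors, a likelihood ratio test is a $K$-out-of-$N$ rule, possibly randomized at one count. For a Bayes target no randomization is needed. Thus the architecture of [1] is within $O(1/\alpha)$ sensors of the best parallel network.

### A. Illustrative Examples

Take binary observations with detection probability $0.6$ and false alarm probability $0.4$, as in [1, Sec. VI], and let $a=b=0.01$. A report is wrong with probability $p=\alpha+0.4(1-2\alpha)$, and
$$n^*=\frac{Q^{-1}(0.01)^2}{-\ln(4p(1-p))}.$$
Majority voting is optimal here, so $N_{\rm id}$ is determined by a binomial tail.

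| $\alpha$ | $N_{\rm id}$ | $n^*$ | Estimate $\ln(100)/\Gamma(1/2)$ from the exponent |
|---|---|---|---|
| 0.40 | 3381 | 3379.7 | 5752 |
| 0.45 | 13527 | 13527.0 | 23021 |

Theorem 2 also describes the approach to blindness in any model. Let $\Delta$ be the total variation distance between $\mu_0$ and $\mu_1$, and let $\epsilon=1-2\alpha\le1/2$. All report probabilities lie within $\epsilon/2$ of $1/2$. So a rule with detection and false alarm probabilities $P_d,P_f$ has $\psi''=4\epsilon^2(P_d-P_f)^2(1+O(\epsilon^2))$ on $[0,1]$. Substituting in (1) gives
$$N_{\rm id},\ N_{\rm par}=\frac{\big(Q^{-1}(a)+Q^{-1}(b)\big)^2}{4\Delta^2}\Big(\frac1{(1-2\alpha)^2}+O(1)\Big)+O(1).$$
For a fixed model and target, the remainder stays bounded as $\alpha\uparrow1/2$.

## V. Optimal Network Size with Feedback

With feedback the reports are dependent, and Theorem 1 does not apply. We compare both hypotheses with an intermediate law, as in the classical converse [14]. This requires the following inequality, proved in Appendix B. Its proof avoids the logarithmic factor that appears in the martingale Berry–Esseen theorem [21].

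**Lemma 4.** *Let $R$ and $P$ be equivalent probability measures on a filtration $(\mathcal F_n)_{n=0}^N$ that agree on $\mathcal F_0$. Let $L_n$ be the logarithm of $dR/dP$ on $\mathcal F_n$, and let $X_n=L_n-L_{n-1}$. Suppose that, almost surely,*
$$|X_n|\le J\ \text{ for all }n,\qquad\sum_n\mathbb E_R[X_n\mid\mathcal F_{n-1}]\le T.$$
*Then every $S\in\mathcal F_N$ with $R(S)\ge1/2$ satisfies $P(S)\ge Q(\sqrt{2T}+CJ)$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for every observation model, every $\alpha\in(0,1/2)$ and every admissible target,*
$$\sqrt{N_{\rm fb}}\ge\sqrt{n^*}-\frac C{\sqrt\alpha}.$$
*Consequently $N_{\rm id}\le N_{\rm fb}+O\big(\sqrt{N_{\rm fb}/\alpha}+1/\alpha\big)$.*

*Proof.* Put $\eta_0=A/n^*$ and $\eta_1=B/n^*$. By (1), $\Gamma(s)\le(1-s)\eta_0+s\eta_1$ for all $s\in(0,1)$.

Fix $(\pi_0,\pi_1)\in\mathcal E$, and let $\pi_s$ be the law proportional to $\pi_0^{1-s}\pi_1^s$. Take the least $s\in[0,1]$ with $D(\pi_s\|\pi_1)\le\eta_1$. We claim that $D(\pi_s\|\pi_0)\le\eta_0$. This is clear if $s=0$. Otherwise $s<1$ and $D(\pi_s\|\pi_1)=\eta_1$. The claim then follows from
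$$(1-s)D(\pi_s\|\pi_0)+sD(\pi_s\|\pi_1)=-\psi(s)\le(1-s)\eta_0+s\eta_1 .$$
The normalizing constant of $\pi_s$ is at most 1, so $\pi_s\ge\alpha$. By (2),
$$|\ln(\pi_s/\pi_j)|\le2\sqrt{\eta_j/\alpha},\qquad j=0,1. \tag{11}$$

Consider a feedback network of size $N$ that meets the target. Let $\mathcal F_0$ contain the shared randomness and that of the FC, and let $\mathcal F_n$ also contain the first $n$ reports. Given $\mathcal F_{n-1}$, the laws of report $n$ form a pair in $\mathcal E$. Define $R$ by drawing each report from the law $\pi_s$ attached to that pair.

One of the two final decisions has $R$-probability at least $1/2$. Suppose that it is $H_1$. Lemma 4 with $P=\mathbb P_0$ and $T=N\eta_0$ gives
$$\sqrt{2n^*\eta_0}=Q^{-1}(a)\le\sqrt{2N\eta_0}+2C\sqrt{\eta_0/\alpha}.$$
Divide by $\sqrt{2\eta_0}$. If the decision is $H_0$, use $\mathbb P_1$, $b$ and $\eta_1$ instead. The last assertion follows from Theorem 2. ∎

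### A. Other Constraints on the Reports

The three architectures and (1) make sense for any set of permitted channels from observations to finite report alphabets. Here "identical" means that all sensors use the same channel. The proofs of Theorems 2 and 3 apply unchanged whenever every report symbol has probability at least $\alpha$ under both hypotheses.

They also cover $\varepsilon$-local differential privacy, where a channel $W$ must satisfy $W(u|y)\le e^\varepsilon W(u|y')$ for all $u,y,y'$.

**Corollary 1.** *Let the permitted channels be all $\varepsilon$-locally private channels with finite output alphabets, where $\varepsilon>0$. For every observation model and admissible target,*
$$N_{\rm id},\ N_{\rm par}=n^*+O(e^{2\varepsilon}),\qquad\sqrt{N_{\rm fb}}\ge\sqrt{n^*}-O(e^{2\varepsilon}).$$

*Proof.* Privacy gives $|\pi_1(u)-\pi_0(u)|\le\Delta(e^\varepsilon-1)\min_j\pi_j(u)$. Hence $J\le2\Delta(e^\varepsilon-1)$, and also $J\le2\varepsilon$. Randomized response applied to the maximum likelihood decision gives $h\ge\Delta\tanh(\varepsilon/2)$. So $\kappa\le4(e^\varepsilon+1)^2$, and the proof of Theorem 2 gives the first claim.

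For the second claim we need only replace (11). By symmetry assume $\eta_0\le\eta_1$. By (10), $J^2\le4\kappa\Gamma(1/2)\le4\kappa\eta_1$, so
$$|\ln(\pi_s/\pi_1)|\le J\le2\sqrt{\kappa\eta_1}.$$
If $s>0$, then (3) gives $\eta_0/\eta_1\ge D(\pi_s\|\pi_0)/D(\pi_s\|\pi_1)\ge s^2e^{-J}$. In every case, therefore,
$$|\ln(\pi_s/\pi_0)|\le sJ\le2e^\varepsilon\sqrt{\kappa\eta_0}.\qquad∎$$

## VI. Sharpness of the Bounds

In this section we allow $\alpha=0$, with $1/\alpha=\infty$.

**Theorem 4.** *Let $P_0=P_1=1/2$. There are absolute constants $c,N_0$ such that the following hold for every $N\ge N_0$.*

*(a) If $0\le\alpha\le10^{-4}$, there are a ternary observation model and a target $\delta\le1/4$ with*
$$N_{\rm par}\le N<N_{\rm id},\qquad N_{\rm id}-N_{\rm par}\ge c\min\{N,1/\alpha\}.$$

*(b) If $0\le\alpha\le1/4$, there are a ternary observation model and a target $\delta\le1/4$ with*
$$N_{\rm fb}\le N<N_{\rm id},\qquad N_{\rm id}-N_{\rm fb}\ge c\min\{N,\sqrt{N/\alpha}\}.$$
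*One bit of feedback, broadcast once, suffices.*

*Proof.* Let $\alpha\le p<q<1/2$. Define $p',q'$ by $p=\alpha+(1-2\alpha)p'$ and $q=\alpha+(1-2\alpha)q'$. Take
$$\mu_0=(q',\,1-p'-q',\,p'),\qquad\mu_1=(p',\,1-p'-q',\,q').$$
There are two nonconstant threshold rules. Under rule $+$, a report is Bernoulli$(p)$ under $H_0$ and Bernoulli$(q)$ under $H_1$. Under rule $-$, after relabeling the bit, these two laws are exchanged.

The two identical networks of size $N$ have the same Bayes error, and smaller identical networks do no better. So it suffices to find a smaller network with strictly smaller error, at most $1/4$, and to take that error as $\delta$.

**(a)** Put $p=\max\{\alpha,1/N\}\le10^{-4}$. For $q\in[50p,100p]$, let
$$\omega=\ln\frac{1-p}{1-q},\qquad k=\frac{N\omega}{\omega+\ln(q/p)}\le Nq .$$
At $q=50p$ we have $k<13Np$, and at $q=100p$ we have $k>21Np$. Choose $q$ so that $k$ is an integer.

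Let $S_n$ be the number of ones among $n$ reports made with rule $+$. The event $S_N=k$ has likelihood ratio 1, so the test $S_N\ge k$ is optimal. Its error is at most that of the test $S_N>10Np$, which is at most $1/10$ by the Markov and Chebyshev inequalities.

Put $m=\lfloor10^{-4}/p\rfloor\ge1$, so that $mq\le1/100$. Let $b_j=\mathbb P_0(S_{N-j}=k)$. Then $\mathbb P_1(S_{N-j}=k)=b_je^{j\omega}$. For $0\le j<2m$ we have $k/(N-j)\le2q$ and $b_j/b_{j+1}\le(1-2q)^{-1}$. Thus
$$b_j\le2b_{2m},\qquad e^{2m\omega}-1\le3m(q-p).$$

Call $\mathbb E_1\tau-\mathbb E_0\tau$ the *advantage* of a test $\tau$. It equals one minus twice the Bayes error. Binomial laws satisfy
$$\mathbb P(S_n\ge k)-\mathbb P(S_{n-1}\ge k)=\frac kn\,\mathbb P(S_n=k).$$
So removing $2m$ sensors while keeping the threshold $k$ lowers the advantage by
$$\sum_{j<2m}\frac k{N-j}\,b_j(e^{j\omega}-1)\le24m^2q(q-p)b_{2m}.$$

Now add $m$ sensors that use rule $-$. Change the decision to $H_0$ when $S_{N-2m}=k$ and at least one new sensor reports 1. This raises the advantage by
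$$b_{2m}\big[1-(1-q)^m-e^{2m\omega}(1-(1-p)^m)\big]\ge m(q-p)(1-4mq)\,b_{2m}.$$
Since $28mq<1$, the resulting network of $N-m$ sensors is strictly better. Hence $N_{\rm id}-N_{\rm par}\ge m+1>10^{-4}/p$.

**(b)** We use feedback to choose between two equally informative rules. A related idea appears in channel coding with feedback [22].

Put $p=\max\{\alpha,N_0/(4N)\}\le1/4$ and $q=p+4\sqrt{p(1-p)/N}$. Let $\zeta=(Np)^{-1/2}$, which is small when $N_0$ is large. Write the likelihood ratio of rule $+$ as $1+\xi$. Then $|\xi|\le4\zeta$, and we may take $J=10\zeta$. Moreover
$$\mathbb E_0\xi^2=\frac{16}N,\qquad\mathbb E_0\xi^3=\frac{16\gamma}N,\qquad\gamma=\frac{4(1-2p)}{\sqrt{Np(1-p)}}\in[2\zeta,4\zeta].$$

Consider a block of $n\in[N/3,N]$ sensors that all use rule $+$ or all use rule $-$. Let $\Lambda$ be its log-likelihood ratio, and let $v=16(1-\gamma/2)n/N$. With $z=\frac12+it$, Fourier inversion gives
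$$F_\pm(y):=\mathbb E_0\min\{1,e^{y+\Lambda}\}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{zy}\,\mathbb E_0e^{z\Lambda}}{1/4+t^2}\,dt .$$
Let $|y|\le2$. By Lemma 2(a) under $\mathbb P_{1/2}$, the range $|t|>c_0/J$ contributes $O(\zeta^2)$. On the remaining range, expanding $(1+\xi)^z$ to third order shows that
$$\mathbb E_0e^{z\Lambda}=\exp\Big(-\frac v2\Big(\frac14+t^2\Big)\Big(1\pm\frac{i\gamma t}3\Big)+O\big(\zeta^2(1+t^4)\big)\Big).$$
By Lemma 2(a), this has modulus at most $e^{-ct^2}$. We may therefore expand the exponential to first order around its Gaussian part and integrate. The result is
$$F_\pm(y)=F_v(y)\pm\frac\gamma6\,y\,e^{y/2-v/8}\,\frac{\varphi(y/\sqrt v)}{\sqrt v}+O(\zeta^2). \tag{12}$$
Here $F_v$ is the same expectation for a Gaussian $\Lambda$ with mean $-v/2$ and variance $v$. Taking $y=0$, the block alone has Bayes error $Q(\sqrt v/2)+O(\zeta^2)$. For $n=N$ this is below $1/4$.

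Now use $N-m$ sensors, where $m=\lfloor c'N\zeta\rfloor$, in two nearly equal halves. The first half uses rule $+$ and produces the log-likelihood ratio $\Lambda_1$. The second half uses rule $-$ if $\Lambda_1\in[1,2]$, and rule $+$ otherwise.

The Berry–Esseen theorem gives $\mathbb P_0(1\le\Lambda_1\le2)\ge c$. By (12) for the second half, the switch lowers the Bayes error by
$$\tfrac12\mathbb E_0\big[F_+(\Lambda_1)-F_-(\Lambda_1);\,1\le\Lambda_1\le2\big]\ge c\zeta .$$
Removing the $m$ sensors raised it by $O(m/N+\zeta^2)$. For small $c'$ and large $N_0$, the gain exceeds the loss. Hence $N_{\rm id}-N_{\rm fb}\ge m+1>c'\sqrt{N/p}$. ∎

At $\alpha=0$, both savings are a constant fraction of the network. So the dependence on the noise in Theorems 2 and 3 cannot be removed.

## VII. Conclusion and Future Work

Against independent Byzantines with a known strategy, formula (1) gives the size of the smallest parallel network to within $O(1/\alpha)$ sensors, for every model and admissible target. Different thresholds save $O(1/\alpha)$ sensors, and feedback saves $O(\sqrt{N/\alpha}+1/\alpha)$. For small $\alpha$ and large $N\ge1/\alpha$, neither order can be improved.

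We have not optimized the absolute constants. Other open cases are more than two hypotheses, error probabilities above $1/2$, and an FC that does not know the attack.

## Appendix A: Proof of Lemma 2

Rescale so that $J=1$, and let $Z$ be standard Gaussian. We use the Berry–Esseen theorem with constant 1 [23]: for independent centered summands, the Kolmogorov distance to the matching Gaussian is at most $V^{-3/2}\sum\mathbb E|X_j|^3$. A Gaussian summand can be split into arbitrarily small pieces. So the distribution functions of $Y$ and $\sqrt VZ$ differ by at most $1/\sqrt V$.

**(a)** A summand $X$ of variance $\sigma^2$ satisfies $\ln\mathbb Ee^{zX}=\frac12\sigma^2z^2(1+O(|z|))$ for complex $|z|\le1/2$. Hence $\ln M(z)=\frac12Vz^2(1+O(|z|))$. For small $c_0$ this gives the first claim. It also shows that $r$ extends analytically to $|z|\le2c_0$, with
$$e^{r(z)^2/2}=M(z),\qquad\big|r'(z)/\sqrt V-1\big|\le1/10. \tag{13}$$

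Let $\nu$ be the sum of the laws of $X-X'$ over the bounded summands, where $X'$ is an independent copy of $X$. Define a probability measure $\rho$ on $[-1,1]$ as $x^2\nu(dx)/(2V)$, plus an atom at 0 for the Gaussian share of the variance. We have $|\mathbb Ee^{itX}|^2=\mathbb E\cos t(X-X')$. The bound $1-y\le e^{-y}$ and Jensen's inequality then give
$$|M(it)|\le\exp\Big(-V\!\int\frac{1-\cos tx}{x^2}\rho(dx)\Big)\le\int\exp\Big(-V\,\frac{1-\cos tx}{x^2}\Big)\rho(dx).$$
At $x=0$ the quotient is read as $t^2/2$. For $x\ne0$, it is at least $2/\pi^2$ times the squared distance from $t$ to $(2\pi/x)\mathbb Z$, a lattice of spacing at least $2\pi$. So $|M(it)|$ has integral $O(1/\sqrt V)$ over every interval of length 1. Summing with the weights $t^{-2}$ proves the second claim.

**(b)** The Berry–Esseen theorem gives $G(0)=O(1/\sqrt V)$, so it suffices to bound $G'$. Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ replaces $G(u)$ by $-G(-u)$. By this symmetry and continuity, we may assume $-c_0\le u<0$.

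Since $M(u)\Phi(r(u))=\mathbb E[e^{r(u)Z};Z>0]$,
$$G'(u)=\mathbb E[Y_+e^{uY}]-r'(u)\,\mathbb E[Z_+e^{r(u)Z}].$$
Fourier inversion turns this into
$$2\pi i\,G'(u)=\int_{i\mathbb R}\frac{M(z)\,dz}{(z-u)^2}-r'(u)\int_{i\mathbb R}\frac{e^{w^2/2}\,dw}{(w-r(u))^2}.$$
By (a), the range $|z|>c_0$ contributes $O(1/\sqrt V)$ to the first integral.

Deform the second contour into the arc $r([-ic_0,ic_0])$ and two vertical rays leaving its ends. By (13), each open half of the new contour stays in its own half plane, so the real pole $r(u)<0$ is not crossed. On the rays, $|\operatorname{Im}w|\ge0.9c_0\sqrt V$ and $|e^{w^2/2}|\le e^{-(\operatorname{Im}w)^2/4}$. Including the factor $r'(u)$, the rays contribute $O(1/\sqrt V)$.

On the arc, substitute $w=r(z)$. What remains of the two integrals is
$$\int_{-ic_0}^{ic_0}M(z)\Big[\frac1{(z-u)^2}-\frac{r'(z)r'(u)}{(r(z)-r(u))^2}\Big]dz .$$
The bracket equals
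$$-\partial_z\partial_u\ln\frac{r(z)-r(u)}{\sqrt V\,(z-u)}.$$
By (13), this logarithm is analytic and bounded by 1 for $|z|,|u|<2c_0$. Cauchy's estimate shows that the bracket is $O(1)$. By (a), the integral is $O(1/\sqrt V)$.

**(c)** Put $\lambda=-u$ and $W=\sqrt VZ$. For $x\ge0$, let $m(x)=e^{x^2/2}Q(x)=\mathbb E[e^{-xZ};Z>0]$. This function decreases, while $xm(x)=\int_0^\infty e^{-y}\varphi(y/x)\,dy$ increases. As in (3), $|r(u)|$ is within a factor $e^\lambda$ of $\lambda\sqrt V$. With $I=\mathbb E[e^{-\lambda W};W>0]$, it follows that
$$e^{-\lambda}I\le M(u)\Phi(r(u))\le e^\lambda I. \tag{14}$$

If $V<400$, Chebyshev's inequality gives $\mathbb E[e^{-\lambda Y};Y\ge40]\le e^{-40\lambda}/4$. On the other hand, $e^{-\lambda}I\ge e^{-21\lambda}\,\mathbb P(0<Z<1)\ge e^{-21\lambda}/3$. This settles that case.

Let $V\ge400$. On $[-20,20]$ the density of $W$ lies between $0.24/\sqrt V$ and $0.4/\sqrt V$. For a function $f$ of total variation $\|f\|$, we have $|\mathbb Ef(Y)-\mathbb Ef(W)|\le\|f\|/\sqrt V$. The density of $W$ decreases on $[0,\infty)$, so
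$$\mathbb E[e^{-\lambda Y};Y\ge10]\le e^{-\lambda}\mathbb E[e^{-\lambda W};W\ge9]+\frac{2e^{-10\lambda}}{\sqrt V}\le e^{-\lambda}I.$$
The last step uses $\mathbb P(0<W<9)\ge2/\sqrt V$. With (14), this proves the first claim.

For the second claim, take $f(y)=\min\{1,e^{-\lambda(y+1)}\}\,1\{y>-20\}$, so that $\|f\|\le2$. Then
$$\mathbb Ef(W)\ge\mathbb P(-20<W<-1)+\mathbb E[e^{-\lambda W};W>1]\ge I+\frac{4.56-0.4}{\sqrt V}.$$
Hence $\mathbb E[e^{-\lambda Y};Y>-40]\ge e^\lambda\mathbb Ef(Y)\ge e^\lambda I$, and (14) completes the proof. ∎

## Appendix B: Proof of Lemma 4

All expectations are under $R$. Put $k_n=\mathbb E[X_n\mid\mathcal F_{n-1}]$. Since $\mathbb E[e^{-X_n}\mid\mathcal F_{n-1}]=1$,
$$k_n=\mathbb E[X_n-1+e^{-X_n}\mid\mathcal F_{n-1}]\ge0. \tag{15}$$
A constant $C_4\ge1$ is chosen below.

**Case 1: $J\le1/(3C_4)$.** By (15), $k_n\le J^2$. Define
$$t_n=T+C_4^2J^2-\sum_{j\le n}k_j,\qquad z_0=\sqrt{2t_0},\qquad z_1=z_0+3C_4J,\qquad x=z_1^2/2 .$$
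Let $f(y)=\min\{1,e^{x-y}\}$. Then
$$e^xP(S)+R(S^c)\ge\mathbb Ef(L_N). \tag{16}$$
We bound the right side by constructing a submartingale.

For $t>0$, put $\xi=(y+t-x)/\sqrt{2t}$ and $w(\xi)=1/(3+\xi^2)$. Define
$$U_0(t,y)=\int f(y+t+\sqrt{2t}\,z)\varphi(z)\,dz,\qquad U(t,y)=U_0(t,y)-C_4J\,w(\xi).$$
Let $\mathcal L=\partial_y^2+\partial_y$. Since $\mathcal Lf$ is minus a unit mass at $x$,
$$\partial_tU_0=\mathcal LU_0=-\varphi(\xi)/\sqrt{2t}. \tag{17}$$
In particular $U\le U_0\le f$. Direct calculation gives
$$w''+\xi w'=-\frac{6+2\xi^4}{(3+\xi^2)^3}\le-\frac w2 .$$
Therefore
$$(\mathcal L-\partial_t)U=-C_4J\,\frac{w''+\xi w'}{2t}\ge\frac{C_4J\,w}{4t}. \tag{18}$$

Next we bound the local variation of
$$\mathcal LU=-\frac{\varphi(\xi)}{\sqrt{2t}}-C_4J\Big(\frac{w''(\xi)}{2t}+\frac{w'(\xi)}{\sqrt{2t}}\Big).$$
Change $y$ by at most $J$ and $t$ by at most $J^2$, keeping $t\ge C_4^2J^2$. Then $y+t-x$ changes by at most $2J$, while $t$ and $w(\xi)$ change by bounded factors. Each $g\in\{\varphi,w',w''\}$ satisfies $|g|+(1+|\xi|)|g'|=O(w)$. So, for $j\in\{1/2,1\}$, the function $t^{-j}g(\xi)$ changes by $O(Jt^{-j-1/2}w)$. Thus $\mathcal LU$ changes by at most
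$$C_5\frac{Jw}t\Big(1+\frac{C_4J}{\sqrt t}+C_4J\Big)\le3C_5\frac{Jw}t, \tag{19}$$
where $C_5\ge1$ does not depend on $C_4$. Set $C_4=12C_5$.

Suppose that $\mathcal Lg\ge\lambda$ on $[y-J,y+J]$. Then $g(y')-\lambda y'$ is a convex function of $e^{-y'}$ on that interval. By Jensen's inequality,
$$\mathbb E[g(y+X_n)\mid\mathcal F_{n-1}]\ge g(y)+\lambda k_n.$$
Apply this to $g=U(t_n,\cdot)$, noting that $t_n$ is $\mathcal F_{n-1}$-measurable. Then apply the mean value theorem in $t$. For some $t'\in[t_n,t_{n-1}]$,
$$\mathbb E[U(t_n,L_n)\mid\mathcal F_{n-1}]-U(t_{n-1},L_{n-1})\ge k_n\Big(\min_{|y'-L_{n-1}|\le J}\mathcal LU(t_n,y')-\partial_tU(t',L_{n-1})\Big).$$
By (18) and (19) at the point $(t',L_{n-1})$, the right side is nonnegative. Hence
$$\mathbb Ef(L_N)\ge\mathbb EU(t_N,L_N)\ge U(t_0,0)\ge U_0(t_0,0)-C_4J/3. \tag{20}$$

By (17),
$$U_0(t_0,0)-U_0(x,0)=\int_{z_0}^{z_1}\varphi\Big(\frac{z_1^2-z^2}{2z}\Big)dz .$$
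On the upper half of this interval, the argument of $\varphi$ is at most $3/4$. The integral is therefore at least $\frac32C_4J\varphi(3/4)\ge C_4J/3$. Also $U_0(x,0)=\frac12+e^xQ(z_1)$.

Combining these facts with (16), (20) and $R(S^c)\le1/2$ gives $P(S)\ge Q(z_1)$. Finally, $z_1\le\sqrt{2T}+5C_4J$.

**Case 2: $J>1/(3C_4)$.** For $|y|\le J$ we have $y^2\le(2+J)(y-1+e^{-y})$. By (15), the martingale $\sum_n(X_n-k_n)$ has variance at most $(2+J)T$. Chebyshev's inequality shows that $L_N\le T+2\sqrt{(2+J)T}$ with $R$-probability at least $3/4$. Thus
$$P(S)\ge\tfrac14\exp\big(-T-2\sqrt{(2+J)T}\big).$$
Since $Q(z)\le e^{-z^2/2}$ for $z\ge0$ and $J$ is bounded below, this is at least $Q(\sqrt{2T}+CJ)$ for a large absolute $C$. ∎
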